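# When Do Bounds on a Time-Transformation Certify Stability Under a Periodic Delay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-transformation $h$ turns a linear system with a time-varying delay into a constant-delay system multiplied by $\dot h$. Stability can then be tested using only bounds $h_l\le\dot h\le h_u$, which may be taken from an approximation of $h$. We ask for which periodic $C^1$ delays with $\dot\tau<1$ such a test is sound, meaning that every system that passes it, of any dimension, is stable. The exact robust test is sound if and only if an exact Lipschitz transformation obeys the bounds. For this test, and for its frequency-domain relaxation with constant multipliers, the least sound ratio $h_u/h_l$ is the supremum of the slopes of the iterates of $t-\tau(t)$. This supremum is infinite for an open dense set of sinusoidal delays, so no safety margin makes either test sound there. The main tool is a separation theorem. If such a periodic delay lies outside a compact shift-invariant class of bounded continuous delays, then some linear system is stable on the class and unstable for that delay, and another has the opposite behavior.

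## I. Introduction

A change of the time variable can make a varying delay constant [3], [4]. The price is a scalar factor $\dot h$ in front of the state matrices. Chun, Kisole, Peet and Seiler [1] treat this factor as an uncertain parameter in an interval $[h_l,h_u]$ and apply an Integral Quadratic Constraint (IQC) test. They derive the test for an exact transformation. In their numerical example they run it with a second-order expansion of $h$ in the amplitude of a sinusoidal delay.

The test sees the delay only through the two bounds. This raises a question: for which delays is its verdict correct? One might expect that slightly widening the interval would cover the error of a good approximation.

Earlier work concerns the existence of well-behaved transformations. Otto, Müller and Radons [5], [6] relate this to the circle map $t-\tau(t)$, and show that mode locking prevents a conjugacy to a constant delay. Kisole et al. [2] parameterize the seed functions of $h$ and search numerically for seeds that keep $\dot h$ small. However, the lack of a suitable $h$ only invalidates one proof of stability. It does not show that a system passing the test can be unstable. It is also known that particular varying delays can destroy or create stability [7], [8]. Those results compare a varying delay with constant ones. Our question requires comparing a prescribed delay with an infinite-dimensional class of varying delays.

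This paper makes three contributions.

1. Any periodic delay with $t-\tau(t)$ nondecreasing can be separated, by the stability of a single linear system, from any compact shift-invariant class of bounded continuous delays that does not contain it (Section III).
2. For periodic $C^1$ delays with $\dot\tau<1$, we find all intervals for which the robust test is sound. We also find the least sound ratio $h_u/h_l$ for the frequency-domain IQC test (Section IV).
3. For the sinusoidal delays of [1], there are intervals of arbitrarily small amplitudes on which no choice of bounds is sound (Section V).

To our knowledge these results are new. The systems we construct depend on the delays and the bounds, and their dimension is not restricted.

### Notation

We write $j=\sqrt{-1}$, and $f^k$ for the $k$-th iterate of a map $f$. The transpose and conjugate transpose of $V$ are $V^\top$ and $V^*$. Sets of functions on $\mathbb R$ carry the topology of locally uniform convergence. The *shifts* of $\tau$ are the functions $\tau(\cdot+c)$, $c\in\mathbb R$.

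## II. Problem Formulation and Preliminaries

Consider the equation
$$\dot x(t)=A_0x(t)+A_1x(g(t)),\qquad g(t)=t-\tau(t).\tag{1}$$
A *delay* is a continuous function $\tau:\mathbb R\to[0,M]$, where $M$ is a common bound for the delays under discussion. A delay is *admissible* if it is positive, periodic and $C^1$, with $\dot\tau<1$. We denote a period by $P$.

A *plant* is a real pair $(A_0,A_1)$ of any size. We also use complex pairs, which become real plants after separating real and imaginary parts. A plant is *stable* on a set of delays if there are $c,\beta>0$ such that $|x(t)|\le ce^{-\beta t}\|x_0\|_\infty$ for all these delays and all continuous initial functions $x_0$ on $[-M,0]$. It is *unstable* for $\tau$ if some solution grows exponentially.

### A. The Two Tests

Fix $\tau^*>0$ and $0<h_l<h_u$. Let $\mathcal D(h_l,h_u)$ be the set of delays for which some Lipschitz $h:\mathbb R\to\mathbb R$ satisfies
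$$g(h(\lambda))=h(\lambda-\tau^*),\qquad h(0)=0,\qquad h_l\le\dot h\le h_u\ \text{ a.e.}\tag{2}$$
For periodic $\tau$ it is enough to have $h$ on $[-\tau^*,\infty)$, as in [1]. Indeed, a subsequence of $h(\cdot+h^{-1}(kP))-kP$ then converges to a solution on $\mathbb R$.

Under (2), the substitution $\bar x=x\circ h$ turns (1) into
$$\dot{\bar x}(\lambda)=\alpha(\lambda)\big(A_0\bar x(\lambda)+A_1\bar x(\lambda-\tau^*)\big),\tag{3}$$
with $\alpha=\dot h$. Conversely, each measurable $\alpha$ with values in $[h_l,h_u]$ defines $h$, and hence a delay, through (2). The set $\mathcal D(h_l,h_u)$ is shift-invariant. It is compact by the Arzelà–Ascoli theorem applied to $h$.

A plant passes the **robust test** if (3) is exponentially stable, uniformly over all such $\alpha$. Equivalently, the plant is stable on $\mathcal D(h_l,h_u)$.

Next, put $\bar h=(h_u+h_l)/2$, $\gamma=(h_u-h_l)/2$, and
$$A(s)=A_0+A_1e^{-s\tau^*},\qquad G(s)=A(s)\big(sI-\bar hA(s)\big)^{-1},\qquad G(j\infty)=0.$$
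A plant passes the **IQC test** if it is stable for the constant delay $\bar h\tau^*$ and there are real matrices $X=X^\top\succ0$ and $Y=-Y^\top$ with
$$\begin{bmatrix}G(j\nu)\\ I\end{bmatrix}^*\begin{bmatrix}\gamma^2X&Y\\ Y^\top&-X\end{bmatrix}\begin{bmatrix}G(j\nu)\\ I\end{bmatrix}\prec0\qquad\forall\nu\in\mathbb R\cup\{\infty\}.\tag{4}$$
This is the frequency-domain form of the test in [1]. We do not study the numerical search for a storage function used there.

Passing the IQC test implies passing the robust test. This is the standard IQC theorem [9], applied to $G(s-\beta)$ with $\beta>0$ small in order to obtain exponential decay.

A test is **sound** for $\tau$ if every plant that passes it is stable for $\tau$.

### B. Networks and Weak Feedback

Our plants consist of an oscillator with weak feedback through a *network*. By this we mean a complex system with scalar input $z$ and scalar output $Hy+Jz$, where
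$$\dot y(t)=F_0y(t)+F_1y(g(t))+B_0z(t)+B_1z(g(t)).\tag{5}$$
Here $F_0$ is lower triangular and Hurwitz, and $F_1$ is strictly lower triangular. Linear combinations and series connections of networks are networks.

Solving (5) one component at a time shows that each bounded continuous input on $\mathbb R$ has a unique bounded response, with a bound independent of $\tau$. Thus a network defines an operator $\mathcal N$ for each delay. Its *symbol* at the frequency $\xi$ is
$$\Phi_\tau(t)=e^{-j\xi t}\,(\mathcal Ne^{j\xi\cdot})(t).$$

Write $\mathsf D=d/dt$, $\mathsf Cz=z\circ g$ and $T_uz=z(\cdot-u)$. We use the filters
$$L_r=r(\mathsf D+r)^{-1}\quad(r>0),\qquad T_{u,r}=(1+u\mathsf D/r)^{-r}\quad(u\ge0,\ r\in\mathbb N).$$
The operators $L_r$, $L_r\mathsf C$, $T_{u,r}$ and $\mathsf DL_r=r(I-L_r)$ are networks. Moreover, $L_r$ and $T_{u,r}$ are convolutions with probability measures that concentrate at $0$ and $u$ as $r\to\infty$. Hence
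$$L_rz\to z,\qquad T_{u,r}z\to T_uz\tag{6}$$
in the supremum norm, uniformly over any bounded, uniformly equicontinuous family of inputs.

**Lemma 1.** *Fix a network and $\xi\in\mathbb R$. For all small $\kappa>0$, the plant formed by (5) and*
$$\dot z=j\xi z+\kappa(Hy+Jz)\tag{7}$$
*is stable on the set of delays with $\operatorname{Re}\Phi_\tau\le-1$ on $\mathbb R$. It is unstable for every delay with $\operatorname{Re}\Phi_\tau\ge1$ on $\mathbb R$.*

*Proof.* The constants $c,\beta>0$ below depend only on the network and on $M$. Let $y_s$ be the bounded solution of (5) with input $e^{j\xi t}$. Put $z=e^{j\xi t}\zeta$ and $\tilde y=y-\zeta y_s$. Then
$$\dot\zeta=\kappa\big(\Phi_\tau\zeta+e^{-j\xi t}H\tilde y\big),\qquad \dot{\tilde y}=F_0\tilde y+F_1\,\tilde y\circ g+f,\tag{8}$$
where
$$f=(\zeta\circ g-\zeta)\big(F_1\,y_s\circ g+B_1e^{j\xi g}\big)-\dot\zeta y_s .$$
The triangular structure gives
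$$|\tilde y(t)|\le ce^{-\beta t}\sup_{[-M,0]}|\tilde y|+c\int_0^te^{-\beta(t-s)}|f(s)|\,ds.\tag{9}$$

First, suppose $\operatorname{Re}\Phi_\tau\le-1$ and $\kappa\le\beta$. Let $\|w\|_T=\sup_{0\le t\le T}e^{\kappa t/2}|w(t)|$. Since $\tau\le M$, we have $\|f\|_T\le c(\|x_0\|_\infty+\|\dot\zeta\|_T)$. Equations (8) and (9) then yield
$$\begin{aligned}\|\tilde y\|_T&\le c\big(\|x_0\|_\infty+\|\dot\zeta\|_T\big),\\ \|\zeta\|_T&\le c\big(\|x_0\|_\infty+\|\tilde y\|_T\big),\\ \|\dot\zeta\|_T&\le c\kappa\big(\|\zeta\|_T+\|\tilde y\|_T\big).\end{aligned}$$
For small $\kappa$, these bound $\|\zeta\|_T+\|\tilde y\|_T$ by a multiple of $\|x_0\|_\infty$ that is independent of $T$ and $\tau$. This proves stability.

Next, suppose $\operatorname{Re}\Phi_\tau\ge1$. Start from $\zeta=1$ and $\tilde y=0$ on $[-M,0]$. As long as $|H\tilde y|\le|\zeta|/2$, we have
$$\tfrac{d}{dt}|\zeta|\ge\kappa|\zeta|/2,\qquad |\dot\zeta|\le c\kappa|\zeta|.$$
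Since $|\zeta|$ increases, $|f(s)|\le c\kappa|\zeta(t)|$ for $0\le s\le t$. Then (9) gives $|H\tilde y(t)|\le c\kappa|\zeta(t)|$. If $c\kappa<1/2$, the inequality $|H\tilde y|\le|\zeta|/2$ therefore persists for all time. Hence $|z(t)|\ge e^{\kappa t/2}$. ∎

## III. Main Result: Separation of Delays by Stability

Our main result says that a linear plant can distinguish a periodic delay from a whole class of other delays. The members of that class need not be periodic or satisfy a rate bound.

**Theorem 1.** *Let $\mathcal S$ and $\mathcal U$ be disjoint, nonempty, compact, shift-invariant sets of delays. Assume there is $\bar P$ such that every $\sigma\in\mathcal U$ has a period at most $\bar P$ and has $t-\sigma(t)$ nondecreasing.*

*(i) Some plant is stable on $\mathcal S$ and unstable for every delay in $\mathcal U$.*

*(ii) If $\mathcal U$ consists of the shifts of one delay, then some other plant is stable on $\mathcal U$ and unstable for every delay in $\mathcal S$.*

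The proof sends a signal through the delay many times, with waits in between. For a monotone periodic delay, the total travel time is predictable to within one period. For any other delay, random waits make the prediction error grow like a random walk. The first fact is basic to the theory of circle actions [10]. Martingale arguments for random homeomorphisms of the line appear in [11].

*Proof.* Fix $\sigma\in\mathcal U$ with period $P$.

*Step 1: a uniform distance.* The integral $\int_{-\ell/2}^{\ell/2}(\tau-\sigma')^2$ is continuous on the compact set of pairs with $\tau\in\mathcal S$ and $\sigma'$ a shift of $\sigma$. It is nondecreasing in $\ell$ and eventually positive at each pair. Hence one $\ell$ makes it positive at all pairs. By shift invariance, there is $\eta>0$ such that
$$\frac1R\int_0^R\big(\tau(a-s)-\sigma(b-s)\big)^2ds\ge\eta\tag{10}$$
for all $\tau\in\mathcal S$, all $a,b\in\mathbb R$, and all positive integer multiples $R$ of $\ell$. Choose an integer $N\ge64P^2/\eta$, and then such an $R\ge N^2M^2/P$.

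*Step 2: cascades.* A *cascade* is a choice of $s_k\in[(k-1)R,kR]$ and $\theta_k\in\{0,1\}$ for $k=1,\dots,N$. It defines the operator
$$V=T_{s_1}\mathsf C^{\theta_1}\,T_{s_2-s_1}\mathsf C^{\theta_2}\cdots T_{s_N-s_{N-1}}\mathsf C^{\theta_N}.$$
We have $(Vz)(t)=z(t-s_N-d_N^\tau(t))$, where
$$d_0^\tau=0,\qquad d_k^\tau(t)=d_{k-1}^\tau(t)+\theta_k\,\tau\big(t-s_k-d_{k-1}^\tau(t)\big).$$
Define the prediction error $\Delta_\tau(t)=d_N^\tau(t)-d_N^\sigma(0)$. It satisfies $|\Delta_\tau|\le NM$.

The map $t\mapsto t-s_N-d_N^\sigma(t)$ is a composition of nondecreasing maps that commute with translation by $P$. Therefore $0\le t-\Delta_\sigma(t)\le P$ for $t\in[0,P]$. By periodicity,
$$|\Delta_\sigma(t)|\le P\quad\text{for every cascade and every }t.\tag{11}$$

*Step 3: random cascades.* Choose all $s_k$ and $\theta_k$ independently and uniformly. Fix $\tau\in\mathcal S$ and take $t=0$. Then $\Delta_\tau(0)=\sum_k\theta_kZ_k$, where
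$$Z_k=\tau\big(-s_k-d^\tau_{k-1}(0)\big)-\sigma\big(-s_k-d^\sigma_{k-1}(0)\big).$$
Let $\mathbb E_k$ denote expectation given the first $k-1$ pairs $(s_i,\theta_i)$. Put $\mu_k=\mathbb E_k[\theta_kZ_k]=\frac12\mathbb E_kZ_k$. By (10),
$$\mathbb E_k(\theta_kZ_k-\mu_k)^2=\tfrac12\mathbb E_kZ_k^2-\tfrac14(\mathbb E_kZ_k)^2\ge\eta/4.$$

Moving an interval by at most $NM$ changes the integral of a delay over it by at most $NM^2$. Hence $|\mu_k-b_k|\le NM^2/R$, where
$$b_k=\frac1{2R}\int_{(k-1)R}^{kR}\big(\tau(-s)-\sigma(-s)\big)\,ds$$
is deterministic. Now write
$$\Delta_\tau(0)=\sum_kb_k+\sum_k(\theta_kZ_k-\mu_k)+\sum_k(\mu_k-b_k).$$
The terms of the middle sum are martingale differences, so they are orthogonal to each other and to constants. It follows that
$$\big(\mathbb E\,\Delta_\tau(0)^2\big)^{1/2}\ge\tfrac12\sqrt{N\eta}-N^2M^2/R\ge3P.$$

*Step 4: finitely many cascades.* For each choice of the $\theta_k$, the error $\Delta_\tau(0)$ is jointly continuous in $(\tau,s_1,\dots,s_N)$, which ranges over a compact set. Thus Riemann sums approximate the last expectation uniformly on $\mathcal S$. We obtain finitely many cascades, indexed by $i$, and weights $p_i\ge0$ with sum one, such that $Q_\tau=\sum_ip_i\Delta_{\tau,i}^2$ satisfies $Q_\tau(0)\ge8P^2$ on $\mathcal S$.

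Since $Q_\tau(t)=Q_{\tau(\cdot+t)}(0)$, and by (11), we have for all $t$
$$Q_\tau(t)\ge8P^2\quad(\tau\in\mathcal S),\qquad Q_\sigma(t)\le P^2.\tag{12}$$
On $\mathcal U$, the quantity $\sup_tQ_\tau(t)=\max_{[0,\bar P]}Q_\tau$ is continuous in $\tau$. Therefore
$$\mathcal U_\sigma=\{\tau\in\mathcal U:\ \sup\nolimits_tQ_\tau(t)<2P^2\}$$
is open in $\mathcal U$. It contains all shifts of $\sigma$.

*Step 5: realization.* Let $c_i$ be the value of $s_N+d_N^\sigma(0)$ for the $i$-th cascade. The symbol at frequency $\xi$ of the operator
$$4I+\frac{2}{\xi^2P^2}\sum_ip_i\big(e^{j\xi c_i}V_i-I\big)$$
has real part
$$4+\frac2{\xi^2P^2}\sum_ip_i\big(\cos(\xi\Delta_{\tau,i})-1\big).$$
Fix $\xi>0$ so small that this is within $1/2$ of $4-Q_\tau/P^2$ for all $\tau$ and $t$.

Replace each $T_u$ by $T_{u,r}$ and each $\mathsf C$ by $L_r\mathsf C$. The result is a network $\mathcal N$. The set $\mathcal S\cup\mathcal U$ is uniformly equicontinuous, because it is compact and shift-invariant. The same is then true of the intermediate signals in $V_ie^{j\xi\cdot}$. All factors of the cascades and their replacements are contractions in the supremum norm. Hence (6) and a telescoping sum show that, for large $r$,
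$$\big|\operatorname{Re}\Phi_\tau(t)-\big(4-Q_\tau(t)/P^2\big)\big|\le1\qquad(t\in\mathbb R,\ \tau\in\mathcal S\cup\mathcal U).$$
Thus $\operatorname{Re}\Phi_\tau\le-1$ on $\mathcal S$ and $\operatorname{Re}\Phi_\tau\ge1$ on $\mathcal U_\sigma$.

Lemma 1 gives a plant that is stable on $\mathcal S$ and unstable on $\mathcal U_\sigma$. Finitely many sets $\mathcal U_\sigma$ cover $\mathcal U$, and the direct sum of the corresponding plants proves (i). For (ii), apply Lemma 1 to $-\mathcal N$. ∎

Taking for $\mathcal S$ the shifts of a second delay, or the constant delays, gives the following.

**Corollary 1.** *Let $\tau_1$ and $\tau_2$ be admissible.*

*(i) If every plant that is stable for $\tau_1$ is stable for $\tau_2$, then $\tau_2$ is a shift of $\tau_1$.*

*(ii) If $\tau_1$ is not constant, it destabilizes some plant that is stable for all constant delays in $[0,M]$. It also stabilizes some plant that is unstable for all of them.*

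Thus the two effects exhibited in [7] occur for every nonconstant admissible delay.

## IV. Soundness of the Stability Pipeline

For an admissible delay, $g$ is a $C^1$ diffeomorphism that commutes with translation by $P$. Define
$$v_+(t)=\sup_{n\in\mathbb Z}(g^n)'(t),\qquad v_-(t)=\inf_{n\in\mathbb Z}(g^n)'(t),\qquad K(\tau)=\sup_tv_+(t)\in[1,\infty].$$

### A. The Robust Test

**Theorem 2.** *For an admissible delay $\tau$, the following are equivalent.*

*(a) The robust test with bounds $h_l,h_u$ is sound for $\tau$.*

*(b) $\tau\in\mathcal D(h_l,h_u)$.*

*(c) The bounds satisfy*
$$\frac{h_u}{h_l}\ge K(\tau),\qquad h_l\le\frac1{\tau^*}\int_{g(0)}^0v_-\,dt,\qquad h_u\ge\frac1{\tau^*}\int_{g(0)}^0v_+\,dt.$$

*If these conditions fail, some plant passes the test and is unstable for $\tau$.*

The substance is that (a) implies (b). The equivalence of (b) and (c) is a Lipschitz version of the classical link between bounded derivatives of iterates and smooth conjugacy [12].

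*Proof.* The definitions show that (b) implies (a). If (b) fails, apply Theorem 1 with $\mathcal S=\mathcal D(h_l,h_u)$ and with $\mathcal U$ the shifts of $\tau$. This gives the last claim, so (a) fails.

Next, assume (b) and put $v=(h^{-1})'$, so that $1/h_u\le v\le1/h_l$. Differentiating $h^{-1}\circ g^n=h^{-1}-n\tau^*$ gives $v=(v\circ g^n)(g^n)'$ a.e. Hence $(g^n)'\le h_u/h_l$, and
$$v_+/h_u\le v\le v_-/h_l\quad\text{a.e.}$$
Since $\int_{g(0)}^0v=\tau^*$, we obtain (c).

Finally, assume (c). The chain rule gives $v_\pm=(v_\pm\circ g)g'$ and $v_+\le K(\tau)v_-$. Also $v_-\le1\le v_+$. Therefore
$$1/h_u\le v_+/h_u\le v_-/h_l\le1/h_l.$$
By (c), some convex combination $v$ of the two middle functions has integral $\tau^*$ over $[g(0),0]$. Because $v=(v\circ g)g'$, it has the same integral over every interval $[g(t),t]$. The inverse of $t\mapsto\int_0^tv$ then satisfies (2). ∎

### B. The IQC Test

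The IQC test is more demanding than the robust test, so it could be sound for more delays. The next theorem shows that this does not lower the required ratio.

**Theorem 3.** *Let $\tau$ be admissible and nonconstant. If $h_u/h_l<K(\tau)$, then some plant passes the IQC test and is unstable for $\tau$. Consequently:*

*(i) If $K(\tau)=\infty$, neither test is sound for $\tau$ for any choice of $\tau^*,h_l,h_u$.*

*(ii) If $K(\tau)<\infty$, then for each test the least value of $h_u/h_l$ among sound choices of bounds is $K(\tau)$.*

We first give a way to verify (4) without finding the multiplier. A *model* consists of two matrices of the same size: $\Lambda=\operatorname{diag}(j\nu_1,\dots,j\nu_p)$ with real $\nu_k$, and a Hermitian $\alpha$ with $h_lI\preceq\alpha\preceq h_uI$. Put
$$D=\alpha^{-1}\Lambda,\qquad S=e^{-\tau^*\Lambda}.$$
A *solution* of a plant in the model is a family of vectors $x_i\in\mathbb C^p$ with
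$$Dx_i=\sum_l\big((A_0)_{il}I+(A_1)_{il}S\big)x_l\quad\text{for all }i.\tag{13}$$
In other words, $D$ replaces differentiation and $S$ replaces the delay.

The following lemma is a form of the known duality for $(D,G)$-scalings; compare [13]. It uses Krein's extension theorem: a bounded symmetric operator from a subspace of a Hilbert space into that space has a self-adjoint extension with the same norm [14].

**Lemma 2.** *Suppose a plant is stable for the constant delay $\bar h\tau^*$ and has only the zero solution in every model. Then it passes the IQC test.*

*Proof.* Let $\mathcal C$ be the convex hull of the pairs
$$\big(\operatorname{Re}(\gamma^2ww^*-vv^*),\ \operatorname{Re}(vw^*-wv^*)\big),$$
where $|v|=1$, $w=G(j\nu)v$, $\nu\in\mathbb R\cup\{\infty\}$, and real parts are taken entrywise. This set is compact. Suppose it misses the cone $\{(Z,0):Z\succeq0\}$. Strict separation then gives (4) with $X\succeq0$, and a small perturbation makes $X\succ0$.

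Suppose instead that a convex combination lies in the cone. Absorb its weights into the vectors, and add to each triple $(\nu,v,w)$ its conjugate $(-\nu,\bar v,\bar w)$. The matrices $V$ and $W$ with columns $v_k\ne0$ and $w_k$ then satisfy
$$VV^*\preceq\gamma^2WW^*,\qquad VW^*=WV^*.$$
Columns with $\nu_k=\infty$ have $w_k=0$, so not all columns are of this kind. Deleting them preserves both relations.

The map $W^*a\mapsto V^*a$ is well defined and symmetric, with norm at most $\gamma$. By Krein's theorem, $V=W\delta$ for a Hermitian $\delta$ with $\|\delta\|\le\gamma$. Let $\Xi\ne0$ have the columns $(j\nu_kI-\bar hA(j\nu_k))^{-1}v_k$. Then
$$W=A_0\Xi+A_1\Xi S,\qquad \Xi\Lambda=W(\bar hI+\delta).$$
The columns of $\Xi^\top$ therefore solve (13) with $\alpha=\bar hI+\delta^\top$. This is a contradiction. ∎

The hypotheses of Lemma 2 may be checked on a complex plant. Its real form is similar over $\mathbb C$ to the direct sum of the plant and its conjugate, and the class of models is closed under conjugation.

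*Proof of Theorem 3.* Put $\chi=h_u/h_l$ and fix $b$ with $\chi<b<K(\tau)$. We construct a network whose gain is small in every model and large for $\tau$.

*Step 1: expansion and contraction.* Let $f$ be $g$ or $g^{-1}$, acting on the circle $\mathbb R/P\mathbb Z$. Suppose $(f^i)'\le b$ for all $i\ge1$. Then some subsequence $f^{i_l}$ converges uniformly, and we may assume $k_l=i_{l+1}-i_l\to\infty$. Since $f^{i_l}$ is onto, $f^{k_l}$ tends uniformly to the identity. Hence each $f^{-i}=\lim_lf^{k_l-i}$ is also $b$-Lipschitz, which contradicts $b<K(\tau)$.

So both $g$ and $g^{-1}$ have a positive iterate with slope above $b$ somewhere. The slope of any iterate is continuous and has mean one. Thus there are $m,n\ge1$ and $t_1,t_2$ with
$$(g^m)'(t_1)=b,\qquad (g^n)'(t_2)<1/b.$$
Choose $u_1,u_2\ge0$ with $g^n(t_2)-u_1\equiv t_1$ and $g^m(t_1)-u_2\equiv t_2$ modulo $P$. Define
$$\psi(t)=g^m\big(g^n(t)-u_1\big)-u_2,\qquad a(t)=(g^m)'\big(g^n(t)-u_1\big).$$

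On the circle, $t_2$ is an attracting fixed point of $\psi$, and $a(t_2)=b$. Hence some arc around $t_2$ is mapped into itself and has $a\ge b'$ on it, for some $b'>\chi$. The positive periodic function $a_k=\prod_{i=0}^{k-1}a\circ\psi^i$ is at least $(b')^k$ on this arc. Fix $k$ so large that the mean of $a_k$ exceeds $4\chi^k$. Then fix $\xi\in(0,2\pi/P)$ so small that
$$\mu=\frac1P\int_0^Pa_k(t)\,e^{j\xi(\psi^k(t)-t)}dt\quad\text{satisfies}\quad\operatorname{Re}\mu>4\chi^k.\tag{14}$$

*Step 2: the network.* For $r\in\mathbb N$, define the networks
$$\mathcal W_r=\big[(L_{r^2}\mathsf C)^nL_r\big]\;T_{u_1,r}\;\big[\mathsf DL_r\,(L_{r^2}\mathsf C)^m(\mathsf D+r^{-1})^{-1}\big]\;T_{u_2,r},\tag{15}$$
$$E_r=\big(1+r(\mathsf D-j\xi)\big)^{-1},\qquad \mathcal M_r=\frac{1}{2\chi^k}E_r\mathcal W_r^k.$$

*Step 3: gain for the delay $\tau$.* Work in the Banach space of continuous functions with $z(t+P)=e^{j\xi P}z(t)$, which all these operators preserve. As $r\to\infty$, we have $L_{1/r}\to0$ strongly, and $E_r$ tends strongly to the Fourier projection onto $e^{j\xi t}$. Indeed, both are contractions, and the claims hold on the exponentials $e^{j(\xi+2\pi l/P)t}$, $l\in\mathbb Z$, whose span is dense.

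On $C^1$ functions we have $\mathsf D\mathsf C=g'\,\mathsf C\mathsf D$. The second bracket in (15) therefore equals
$$L_r\,(L_{r^2}\,g'\mathsf C)^m\,(I-L_{1/r}).$$
By (6), this tends strongly to $(g^m)'\mathsf C^m$. Thus the operators $\mathcal W_r$ are uniformly bounded, and $\mathcal W_rz\to a\cdot(z\circ\psi)$ for every $z$. The symbol of $\mathcal M_r$ consequently tends uniformly to $\mu/(2\chi^k)$. By (14), the symbol of $\mathcal M_r-I$ has real part at least $1$ for all large $r$.

*Step 4: gain in a model.* Use the norm $\|x\|^2=x^*\alpha x$. In this norm $D$ is skew-adjoint, so $\|F(D)\|\le\sup_\nu|F(j\nu)|$ for each stable rational filter $F$. In particular, with all filters evaluated at $D$:

- $L_r$, $T_{u,r}$, $E_r$ and $D(D+r^{-1})^{-1}$ are contractions;
- $\|DL_r\|\le r$;
- $\|(L_{r^2}-I)x\|\le r^{-2}\|Dx\|$.

The matrix $S$ is unitary in the Euclidean norm and commutes with $\Lambda$. Since $\|Dx\|^2=(\Lambda x)^*\alpha^{-1}\Lambda x$, we get for every $i$
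$$\|S^ix\|\le\sqrt\chi\,\|x\|,\qquad\|DS^ix\|\le\sqrt\chi\,\|Dx\|.\tag{16}$$
For $l\in\{m,n\}$, the identity
$$(L_{r^2}S)^l-S^l=\sum_{i=1}^l(L_{r^2}S)^{l-i}(L_{r^2}-I)S^i$$
now gives
$$\|(L_{r^2}S)^lx-S^lx\|\le c\,r^{-2}\|Dx\|,\tag{17}$$
where $c$ depends only on $m$, $n$ and $\chi$.

Replace $(L_{r^2}S)^l$ by $S^l$ in either bracket of (15). By (17) and $\|DL_r\|\le r$, this changes the bracket by at most $c/r$ in norm. By (16), the resulting operator has norm at most $\sqrt\chi$. Hence $\|\mathcal W_r\|\le(\sqrt\chi+c/r)^2$. For all large $r$ it follows that $\|\mathcal M_r\|\le3/4$ in every model.

*Step 5: the plant.* Fix $r$ large enough for Steps 3 and 4, and apply Lemma 1 to $\mathcal M_r-I$. The resulting plant is unstable for $\tau$.

In a model, the triangular structure of (5) determines the network states as linear functions of $z$. Equation (7) becomes
$$(D-j\xi+\kappa)z=\kappa\mathcal M_rz.$$
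The left side has norm at least $\kappa\|z\|$, and the right side has norm at most $\frac34\kappa\|z\|$. So the solution is zero.

For a constant delay, the factors in (15) commute, and the transfer function satisfies $|\mathcal M_r(s)|\le1/2$ on $\operatorname{Re}s\ge0$. The characteristic equation $s-j\xi+\kappa=\kappa\mathcal M_r(s)$ then has no root in that half-plane, so the plant is stable for the delay $\bar h\tau^*$. By Lemma 2, it passes the IQC test, and hence also the robust test.

This proves the first claim, part (i), and the lower bound in (ii). Finally, if $K(\tau)<\infty$, the bounds
$$h_u=\frac1{\tau^*}\int_{g(0)}^0v_+\,dt,\qquad h_l=h_u/K(\tau)$$
satisfy Theorem 2(c). Both tests are sound with these bounds. ∎

## V. Illustrative Examples

Consider the admissible sinusoidal delays
$$\tau(t)=\tau_0+\epsilon\sin(\omega t),\qquad \omega>0,\quad 0<\epsilon<\min(\tau_0,1/\omega),\quad P=2\pi/\omega.\tag{18}$$

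### A. Stability Charts

Different triples $(\tau_0,\epsilon,\omega)$ in (18) give delays that are not shifts of one another. The shifts of the delays from a compact set of triples form a compact set with bounded periods. Theorem 1 therefore applies to any two disjoint compact sets of triples: some plant is stable on the first and unstable on the second. In this sense, stability charts for sinusoidal modulation can take any shape.

### B. Delays With No Sound Bounds

Let $\rho=\lim_{n\to\infty}(t-g^n(t))/n$. We use the following standard facts on rotation numbers [15, Ch. 11]:

- The limit is independent of $t$, continuous in $g$, and invariant under conjugacy by lifts of circle homeomorphisms.
- It equals $pP/q$ exactly when $g^q+pP$ has a fixed point.
- It is strictly increasing in $\tau_0$ at points where $\rho/P$ is irrational.

**Theorem 4.** *For the delays (18), we have $K(\tau)=\infty$ whenever $\rho/P$ is rational. This occurs:*

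*(i) for fixed $\epsilon$ and $\omega$, on a set of $\tau_0$ containing an open dense subset of $(\epsilon,\infty)$, and likewise on an open dense set of triples;*

*(ii) for fixed $\tau_0$ and $\omega$ with $\omega\tau_0\notin\pi\mathbb Z$, on open intervals of $\epsilon$ that accumulate at $0$.*

*Proof.* Put $f=g^q+pP$. This map is never the identity. Otherwise the entire function $g$ would be injective on $\mathbb C$, and hence affine.

If $\rho=pP/q$, take a component of the complement of the fixed points of $f$. It is a bounded interval. Under iteration, its interior points tend to one endpoint while the other endpoint stays fixed. The iterates are therefore not uniformly Lipschitz, and $K(\tau)=\infty$.

Next, suppose $\rho$ is not constant on a segment of parameters. Choose $pP/q$ strictly between two of its values. The continuous quantity $\max(f-\mathrm{id})+\min(f-\mathrm{id})$ changes sign along the segment, so it vanishes somewhere. At that parameter $f-\mathrm{id}$ takes both signs. It does so for all nearby triples, which therefore have $\rho=pP/q$.

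On any interval of $\tau_0$, the function $\rho/P$ is either nonconstant or equal to a rational constant $p/q$. In the second case, $f-\mathrm{id}$ takes both signs at interior values of $\tau_0$, because $f$ is strictly decreasing in $\tau_0$. This proves (i).

For (ii), we use the drift term found in [1]. Put
$$m_0=-\frac\omega4\cot\frac{\omega\tau_0}2\ne0.$$
Since $\omega\tau_0\notin\pi\mathbb Z$, there are $P$-periodic trigonometric polynomials $h_1$ and $\hat h_2$, of degrees one and two, with
$$h_1(\lambda)-h_1(\lambda-\tau_0)=\sin\omega\lambda,$$
$$\hat h_2(\lambda)-\hat h_2(\lambda-\tau_0)=\omega\cos(\omega\lambda)\,h_1(\lambda)-m_0.$$
Here $m_0$ is the mean of $\omega\cos(\omega\lambda)h_1(\lambda)$. For small $\epsilon$, the map $\varphi=\mathrm{id}+\epsilon h_1+\epsilon^2\hat h_2$ is the lift of a circle diffeomorphism. Taylor's theorem gives, uniformly in $\lambda$,
$$\varphi^{-1}\circ g\circ\varphi(\lambda)=\lambda-\tau_0-m_0\epsilon^2+O(\epsilon^3).$$
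Hence $\rho=\tau_0+m_0\epsilon^2+O(\epsilon^3)$. This is not constant on any interval $(0,\epsilon_0)$, and (ii) follows. ∎

The example in [1] has $\tau_0=3$ and $\omega=5$, so $m_0\approx-0.46$ and part (ii) applies. Take any amplitude in the resulting intervals. Compute bounds from an expansion of any order, and widen them by any amount that keeps $0<h_l<h_u<\infty$. By Theorem 3, some plant passes the IQC test with those bounds and is unstable.

This does not say that the particular $2\times2$ plant in [1] is unstable. It says that, at such amplitudes, the error of the approximate transformation must be controlled in a way that depends on the plant.

Sound bounds do exist at other parameters. If $\rho/P$ is Diophantine, then $g$ is smoothly conjugate to a rotation [12], [16], and so $K(\tau)<\infty$.

## VI. Conclusion and Future Work

For admissible delays and plants of unrestricted dimension, the robust test certifies exactly those delays that have an exact transformation within its bounds. The robust test and the frequency-domain IQC test both need a ratio $h_u/h_l$ of at least $K(\tau)$, and this number is infinite for an open dense set of sinusoids. The first result follows from a general theorem on separating periodic delays by the stability of linear plants.

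Three questions remain open here. We have not found the smallest dimension of a separating plant. For the IQC test we have found the least sound ratio, but not all sound intervals. Finally, we do not know whether Theorem 1 holds without periodicity.
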